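# Stable Subset Selection and the Price of Continuous Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression responds smoothly to the data but keeps every feature. Best subset selection keeps $m$ of the $d$ features and has risk $O(\sigma^2m\log d)$ for $m$-sparse signals on every design, but its fit can jump. We determine how many features are needed to combine this accuracy with stability. Call an estimator $\Lambda$-stable if its fit is a $\Lambda$-Lipschitz function of the response. For every design and every $\Lambda\ge2$, we give a deterministic $\Lambda$-stable estimator that meets the best subset risk bound with $O(m+m^2\log d/\Lambda)$ features in expectation. More generally, any sparse estimator can be stabilized over any star-shaped class of signals.

Our main result is that this trade-off cannot be improved. It is optimal up to a constant factor when $\log d\ge m^{\Omega(1)}$, and the exponent $2$ is already optimal among designs of polynomial size. In particular, there are designs on which every accurate convex penalized least-squares estimator selects quadratically more features than best subset selection.

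## 1 Introduction

Let $\mathbf A\in\mathbb R^{n\times d}$ be a sample-by-feature matrix, and suppose that we observe

$$\mathbf y=\mathbf y^*+\sigma\boldsymbol\xi,\qquad \boldsymbol\xi\sim N(0,\mathbf I),\quad \sigma>0 .$$

An estimator is a measurable map $\mathbf y\mapsto\hat{\mathbf x}\in\mathbb R^d$, and its fit is $\hat{\mathbf y}=\mathbf A\hat{\mathbf x}$. Its *risk* and *size* at the signal $\mathbf y^*$ are

$$\mathcal R=\mathbb E\|\hat{\mathbf y}-\mathbf y^*\|^2,\qquad \mathcal N=\mathbb E\|\hat{\mathbf x}\|_0 .$$

We omit the customary factor $1/n$ from the risk. The estimator is *$\Lambda$-stable* if

$$\|\hat{\mathbf y}(\mathbf y)-\hat{\mathbf y}(\mathbf y')\|\le\Lambda\|\mathbf y-\mathbf y'\|\qquad\text{for all }\mathbf y,\mathbf y'.$$

None of these notions depends on the scaling of the columns.

Best subset selection has size at most $m$. Its risk for $m$-sparse signals is $O(\sigma^2m\log(ed/m))$ with no assumption on $\mathbf A$ (Raskutti et al., 2011). Breiman (1996) emphasized that it is unstable, whereas ridge regression is stable. He proposed averaging subset fits over perturbed data, which gives up control of the size.

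Convex penalties are the usual compromise. They are always $1$-stable, and the lasso and the elastic net (Zou and Hastie, 2005) also select features. Under restricted and sparse eigenvalue conditions, the lasso has risk $O(\sigma^2m\log d)$ with $O(m)$ features (Belloni and Chernozhukov, 2013). Strongly correlated features violate these conditions.

McCurdy (2018) sought feature selection, continuous shrinkage and a risk guarantee together, by a deterministic method valid for every design. Her procedure keeps the columns with large ridge leverage scores $\mathbf a_i^T(\mathbf A\mathbf A^T+\lambda\mathbf I)^{-1}\mathbf a_i$ and runs ridge regression on them. We ask what any method can achieve toward that goal, including methods that use the response to select features.

Earlier negative results address different questions. Xu et al. (2012) show that discarding duplicate features conflicts with uniform leave-one-out stability. Zhang et al. (2015) bound the risk of coordinate-separable penalties from below. Bellec (2018b) and Celentano and Montanari (2019) give risk lower bounds for convex penalties. Zhang et al. (2014) and Lin et al. (2026) limit polynomial-time sparse regression under complexity assumptions. In the other direction, Cohen et al. (2020) show that Lipschitz approximation in Hilbert spaces attains the entropy rates when the approximants need not come from a given set of features. To our knowledge, the number of features required by an accurate stable estimator has not been determined.

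### 1.1 Contributions

We prove that, over the worst design, this number is

$$\Theta\!\left(m+\frac{m^2\log d}{\Lambda}\right)$$

for all $\Lambda\ge2$ and $\log d\ge m^{\Omega(1)}$ (Corollary 1).

For the upper bound, we average subset fits that are tied at a shifted response. The number of fits in the average is controlled by the degrees of freedom divided by $\Lambda$ (Theorem 1). The same argument stabilizes an arbitrary sparse estimator (Theorem 2).

The lower bound (Theorem 3) is unconditional and covers every stable estimator. We construct a design in which each point of a $p$-dimensional grid is a combination of $m$ columns, with $p$ of order $m\log d$. A stable fit must often be able to move in order $p/\Lambda$ grid directions at once, and the design charges order $m$ columns for each direction. We prove the latter fact using a fixed point of ridge leverage scores.

**Table 1.** Guarantees for $m$-sparse signals.

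| Estimator | Stability | Risk $O(\sigma^2m\log d)$ on every design | Size |
|---|---|---|---|
| Ridge regression | $1$ | no | up to $d$ |
| Lasso | $1$ | no | $O(m)$ under eigenvalue conditions |
| Best subset selection | discontinuous | yes | at most $m$ |
| Algorithm 1 | $\Lambda\ge2$ | yes | $O(m+m^2\log d/\Lambda)$ |
| Any estimator, in the range of Corollary 1 | $\Lambda$ | required | $\Omega(m+m^2\log d/\Lambda)$ on some design |

### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Logarithms are natural, and $[q]=\{1,\dots,q\}$. For $S\subseteq[d]$, the matrix $\mathbf P_S$ is the orthogonal projection onto the span of the columns in $S$. For $1\le m\le d$, put

$$\mathcal M_m=\{\mathbf A\mathbf x:\|\mathbf x\|_0\le m\},\qquad \ell=\log(ed/m).$$

The Jacobian of a fit $\mathbf y\mapsto\hat{\mathbf y}$ is denoted by $\mathbf J$.

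## 2 Stable Subset Selection

### 2.1 The Algorithm

**Algorithm 1.**

1. Choose $\Lambda\ge2$ and a nonempty closed set $\mathcal M\subseteq\mathcal M_m$. The default is $\mathcal M=\mathcal M_m$.
2. Over finite families of points $\mathbf v_j\in\mathcal M$ and weights $w_j>0$ with $\sum_jw_j=1$, minimize
$$\Big\|\mathbf y-\sum_jw_j\mathbf v_j\Big\|^2+(\Lambda-1)\sum_jw_j\|\mathbf y-\mathbf v_j\|^2.\tag{1}$$
3. Set $\hat{\mathbf y}=\sum_jw_j\mathbf v_j$.
4. Return a sparsest $\hat{\mathbf x}$ with $\mathbf A\hat{\mathbf x}=\hat{\mathbf y}$, breaking ties between supports lexicographically.

The minimum exists and the fit is unique (Lemma 1). The default version does not use $\sigma$. We make no claim of computational efficiency.

Criterion (1) is the $Q$-aggregation criterion of Dai et al. (2012), applied to $\mathcal M$. It also amounts to the Moreau–Yosida regularization of best subset selection. Oracle inequalities for such criteria are known (see also Bellec, 2018a), and our risk calculation follows that pattern. What we add is the trade-off between size and stability.

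## 3 Approximation Guarantees

### 3.1 Bounds for Stable Subset Selection

**Theorem 1.** *Stable Best Subset Selection:* Let $\mathbf A$ be any design and let $\Lambda\ge2$. Algorithm 1 with $\mathcal M=\mathcal M_m$ is $\Lambda$-stable. For any $\mathbf y^*\in\mathbb R^n$, put

$$\beta=\operatorname{dist}(\mathbf y^*,\mathcal M_m),\qquad D=28m\ell+11\sqrt{m\ell}\,\beta/\sigma .$$

Then

$$\mathcal R\le\beta^2+2\sigma^2D,\qquad \mathcal N\le m\left(1+\frac D\Lambda\right).$$

In particular, $\mathcal R\le56\sigma^2m\ell$ and $\mathcal N\le m+28m^2\ell/\Lambda$ for every $\mathbf y^*\in\mathcal M_m$.

For sparse signals, constant stability thus costs $O(m^2\ell)$ features, while $\Lambda=m\ell$ allows $O(m)$ features. Neither bound involves a condition number.

The next theorem allows other benchmarks. A set $\Theta\subseteq\mathbb R^n$ is *star-shaped* if $t\Theta\subseteq\Theta$ for $0\le t\le1$. Examples are $\mathcal M_m$ and the image under $\mathbf A$ of any norm ball, including the Euclidean ball associated with ridge regression.

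**Theorem 2.** *Stabilization of Any Sparse Estimator:* Let $\mathbf A$ be any design and let $\Theta$ be nonempty and star-shaped. Suppose that some estimator always uses at most $m$ features and has risk at most $\Delta$ on $\Theta$, where $\Delta\ge\sigma^2$. Then there is a set $\mathcal M$ such that, for every $\Lambda\ge2$, Algorithm 1 is $\Lambda$-stable and satisfies

$$\mathcal R\le C_0\Delta,\qquad \mathcal N\le m\left(1+\frac{C_0\Delta}{\sigma^2\Lambda}\right)\qquad\text{on }\Theta .$$

Here $C_0$ is an absolute constant.

### 3.2 Bounds for Every Stable Estimator

**Theorem 3.** *The Price of Stability:* There is an absolute constant $C$ with the following property. Let $\kappa\ge2$, and let $r\ge1$, $m$ and $d$ be integers with

$$m\ge C^r,\qquad \log d\ge Cm^{1/r}\log(\kappa m).$$

There is a design $\mathbf A\in\mathbb Z^{n\times d}$, with $n\le d$ and entries at most $d$ in absolute value, for which the following holds at every $\sigma>0$. Consider any estimator with a Lipschitz fit and with $\mathcal R\le\kappa\sigma^2m\log d$ on $\mathcal M_m$.

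(a) If the estimator is $\Lambda$-stable, then

$$\sup_{\mathbf y^*\in\mathcal M_m}\mathcal N\ \ge\ \frac{m^2\log d}{C^r\Lambda\log\kappa}.$$

(b) If instead $\mathbb E\|\mathbf J\|_F^2\le\Lambda m\log d$ on $\mathcal M_m$, the same bound holds with $\log^2\kappa$ in place of $\log\kappa$.

The dependence on $\kappa$ is logarithmic, so accepting a much larger risk saves little. Part (b) measures the mean squared response of the fit to a small random perturbation. Algorithm 1 has $\mathbb E\|\mathbf J\|_F^2\le28\Lambda m\ell$ on $\mathcal M_m$, so the trade-off is the same for this average notion of stability.

**Corollary 1.** *Exact Trade-off:* Fix $\gamma>0$ and $\kappa\ge56$. For a design $\mathbf A$, let $M(\mathbf A)$ be the infimum of $\sup_{\mathcal M_m}\mathcal N$ over $\Lambda$-stable estimators with $\mathcal R\le\kappa\sigma^2m\log d$ on $\mathcal M_m$. For all sufficiently large $m$, all $d$ with $\log d\ge m^\gamma$, and all $\Lambda\ge2$,

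$$\sup_{\mathbf A\text{ with }d\text{ columns}}M(\mathbf A)\ \asymp\ m+\frac{m^2\log d}{\Lambda}.$$

The implied constants depend only on $\gamma$ and $\kappa$.

**Corollary 2.** *Convex Penalties:* Fix $0<\gamma<1$. For all sufficiently large $m$, there is a design with $d=m^{O_\gamma(1)}$ columns on which the following holds. Every estimator of the form

$$\hat{\mathbf x}\in\operatorname*{argmin}_{\mathbf x}\ \tfrac12\|\mathbf y-\mathbf A\mathbf x\|^2+\operatorname{pen}(\mathbf x),$$

with $\operatorname{pen}:\mathbb R^d\to(-\infty,\infty]$ proper and convex, has either $\mathcal R>\sigma^2m^2\log d$ or $\mathcal N\ge m^{2-\gamma}$ at some signal in $\mathcal M_m$.

The penalty may be nonseparable and may be tailored to $\mathbf A$, $m$ and $\sigma$. The corollary covers the lasso, the elastic net, group penalties, and ridge regression on any column subset chosen from the design. A penalty tuned using $\mathbf y$ falls under Theorem 3 only if the tuned fit remains stable.

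Two questions remain open here. We do not determine the exact exponent when $d$ is a fixed power of $m$. Our upper bounds also control the expected number of features, rather than the number at every response.

## 4 Two Illustrations

### 4.1 Two orthogonal features

Let $\mathbf A=\mathbf I_2$, $m=1$ and $y_1\ge y_2\ge0$. Lemma 1 gives $\hat{\mathbf y}=(y_1,0)$ when $y_2\le(1-1/\Lambda)y_1$. Otherwise it gives

$$\hat{\mathbf y}=\Lambda\mathbf y-\frac{\Lambda(\Lambda-1)}{2\Lambda-1}(y_1+y_2)(1,1).$$

The jump of best subset selection at $y_1=y_2$ is spread over a wedge of angle about $1/\Lambda$, in which both features are used. In higher dimensions many such wedges overlap, and Theorem 1 bounds the expected overlap.

### 4.2 Ridge regression after leverage score selection

Theorem 4 of McCurdy (2018) states that discarding columns of total ridge leverage below $\epsilon$ multiplies the ridge risk by at most $1+O(\epsilon)$. As stated for arbitrary signals, that bound fails. We do not use it.

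Let $0<\epsilon<1/4$, $t=\sqrt\epsilon/2$ and $N\ge1$, and take rank parameter $k=1$ with

$$\mathbf A=\begin{pmatrix}N&0&tN\\0&1&t\end{pmatrix}.$$

The prescribed $\lambda$ is the smaller eigenvalue of $\mathbf A\mathbf A^T$, so $\lambda\le1+t^2$. The third ridge leverage score is at most $2t^2=\epsilon/2$. The other two are at least $1/(2+2t^2)>\epsilon$, because $(\mathbf M^{-1})_{ii}\ge1/\mathbf M_{ii}$ for positive definite $\mathbf M$. The selected matrix is therefore $\operatorname{diag}(N,1)$, with ridge parameter $1$.

At $\mathbf y^*=(\mathbf A\mathbf A^T+\lambda\mathbf I)(1,0)^T$, full ridge regression has risk at most $\lambda^2+2\sigma^2$. After selection, the bias in the second coordinate has magnitude $\epsilon N/8$. The risk ratio is unbounded as $N\to\infty$. The gap in the original proof is the squaring of a one-sided Loewner inequality whose left side can have large negative eigenvalues.

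## 5 Proofs

### 5.1 Brief Review

A Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set (Evans and Gariepy, 1992, §3.1). Apply this to each of the finitely many maps $(\mathbf I-\mathbf P_S)\hat{\mathbf y}$. For any estimator with a Lipschitz fit, we obtain

$$\mathbf J=\mathbf P_{\operatorname{supp}\hat{\mathbf x}}\,\mathbf J\qquad\text{almost everywhere.}\tag{2}$$

For such a fit and any fixed $\mathbf v$, Stein's (1981) identity is

$$\sigma\,\mathbb E\langle\boldsymbol\xi,\hat{\mathbf y}-\mathbf v\rangle=\sigma^2\,\mathbb E\operatorname{tr}\mathbf J.\tag{3}$$

We also use Fano's inequality. Suppose that $j$ means lie in a ball of radius $t$. If a test identifies each of them with probability at least $3/4$ under noise $N(0,\sigma_0^2\mathbf I)$, then

$$\tfrac34\log j\le t^2/(2\sigma_0^2)+\log2.\tag{4}$$

### 5.2 Properties of Algorithm 1

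**Lemma 1.** The minimum of (1) is attained. A mixture with mean $\mathbf u=\sum_jw_j\mathbf v_j$ is optimal if and only if every $\mathbf v_j$ is a nearest point of $\mathcal M$ to

$$\mathbf z=(\Lambda\mathbf y-\mathbf u)/(\Lambda-1).$$

The fit is unique and $\Lambda$-Lipschitz. Wherever it is differentiable,

$$\|\hat{\mathbf x}\|_0\le m\left(1+\frac{\operatorname{tr}\mathbf J}{\Lambda}\right),\qquad \|\mathbf J\|_F^2\le\Lambda\operatorname{tr}\mathbf J.\tag{5}$$

The first inequality in (5) is analogous to the relation between the lasso's active set and its degrees of freedom (Tibshirani and Taylor, 2012).

*Proof.* Put $t=\sum_jw_j\|\mathbf v_j\|^2$. Up to a term depending only on $\mathbf y$, criterion (1) is

$$\|\Lambda\mathbf y-\mathbf u\|^2+(\Lambda-1)t .$$

By Carathéodory's theorem, $n+2$ points suffice to produce any attainable pair $(\mathbf u,t)$. Along a minimizing sequence, $t$ is bounded. Pass to a subsequence in which the weights converge and each point either converges or tends to infinity. In the second case, $w_j\to0$ and $w_j\mathbf v_j\to0$. Discarding these points in the limit gives a minimizer.

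The attainable pairs $(\mathbf u,t)$ form a convex set, and the criterion is convex and differentiable in the pair. Its derivative toward the point mass at $\mathbf v\in\mathcal M$ is

$$(\Lambda-1)\Big(\|\mathbf z-\mathbf v\|^2-\sum_jw_j\|\mathbf z-\mathbf v_j\|^2\Big).$$

The mixture is optimal exactly when this is nonnegative for every $\mathbf v$. That proves the characterization.

Nearest points $\mathbf v,\mathbf v'$ to $\mathbf z,\mathbf z'$ satisfy $\langle\mathbf v-\mathbf v',\mathbf z-\mathbf z'\rangle\ge0$. Averaging over optimal mixtures for $\mathbf y$ and $\mathbf y'$ gives

$$\|\mathbf u-\mathbf u'\|^2\le\Lambda\langle\mathbf u-\mathbf u',\mathbf y-\mathbf y'\rangle .$$

This proves uniqueness and the Lipschitz bound. Differentiating gives $\|\mathbf J\mathbf e\|^2\le\Lambda\mathbf e^T\mathbf J\mathbf e$ for all $\mathbf e$, which proves the second part of (5).

By Carathéodory's theorem again, write $\hat{\mathbf y}$ as a mixture, with positive weights, of $h+1$ affinely independent nearest points to $\mathbf z$. Let $F$ be the $h$-dimensional space spanned by their differences. For small $\mathbf e\in F$, the vector $\hat{\mathbf y}+\Lambda\mathbf e$ is a mixture of the same points. The pair $(\mathbf y+\mathbf e,\hat{\mathbf y}+\Lambda\mathbf e)$ has the same $\mathbf z$, so this mixture is optimal for $\mathbf y+\mathbf e$.

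Thus $\mathbf J\mathbf e=\Lambda\mathbf e$ on $F$. Since $\mathbf e^T\mathbf J\mathbf e\ge0$ on $F^\perp$, we have $\operatorname{tr}\mathbf J\ge\Lambda h$. Finally, $\|\hat{\mathbf x}\|_0\le m(h+1)$. ∎

Now let $\mathbf v^*$ be a nearest point of $\mathcal M$ to $\mathbf y^*$, and define

$$\beta=\|\mathbf y^*-\mathbf v^*\|,\quad \boldsymbol\delta=\hat{\mathbf y}-\mathbf v^*,\quad \rho^2=\sum_jw_j\|\mathbf v_j-\mathbf v^*\|^2,\quad G=\sigma\langle\boldsymbol\xi,\boldsymbol\delta\rangle .$$

Lemma 1 gives $\|\mathbf v_j-\mathbf v^*\|^2\le2\langle\mathbf z-\mathbf v^*,\mathbf v_j-\mathbf v^*\rangle$. Average over $j$ and use $(\Lambda-1)(\mathbf z-\mathbf v^*)=\Lambda(\mathbf y-\mathbf v^*)-\boldsymbol\delta$ to get

$$(\Lambda-1)\rho^2+2\|\boldsymbol\delta\|^2\le2\Lambda\big(\langle\mathbf y^*-\mathbf v^*,\boldsymbol\delta\rangle+G\big).$$

Since $\rho\ge\|\boldsymbol\delta\|$ and $\Lambda\ge2$, the left side is at least $\Lambda\|\boldsymbol\delta\|^2$ and at least $\Lambda\rho^2/2$. Hence

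$$\|\hat{\mathbf y}-\mathbf y^*\|^2\le\beta^2+2G,\qquad \rho^2\le4(\beta\rho+G).\tag{6}$$

Together with (3) and (5), this yields

$$\mathcal R\le\beta^2+2\,\mathbb EG,\qquad \mathcal N\le m\left(1+\frac{\mathbb EG}{\sigma^2\Lambda}\right),\qquad \mathbb E\|\mathbf J\|_F^2\le\frac{\Lambda\,\mathbb EG}{\sigma^2}.\tag{7}$$

### 5.3 Proof of Theorem 1

Let $S^*$ be a set of $m$ columns whose span contains $\mathbf v^*$, and put $Z=\max_{|S|=m}\|\mathbf P_{S\cup S^*}\boldsymbol\xi\|$. Then $G\le\sigma Z\rho$. By (6), $\rho\le4(\beta+\sigma Z)$, and so $G\le4\sigma Z(\beta+\sigma Z)$.

A chi-squared variable $Y$ with at most $2m$ degrees of freedom has $\mathbb Ee^{Y/4}\le2^m$. Jensen's inequality therefore gives

$$\mathbb EZ^2\le4\log\left(2^m\binom dm\right)\le7m\ell .$$

Thus $\mathbb EG\le4\beta\sigma\sqrt{7m\ell}+28\sigma^2m\ell\le\sigma^2D$. Apply (7). ∎

### 5.4 Proof of Theorem 2

We turn the assumed risk bound into an entropy bound, as in Yang and Barron (1999). Let $\tilde{\mathbf y}$ be the fit of the given estimator, and put $\eta=20\sqrt\Delta$. Since $\Theta$ is star-shaped, the fit $20\tilde{\mathbf y}(\mathbf y/20)$ has risk at most $\eta^2$ on $\Theta$ at noise level $20\sigma$.

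Let $\mathcal P$ be a maximal $4\eta$-separated subset of $\Theta$. The risk bound implies that each point of $\mathcal P$ is within $\eta$ of a point of $\mathcal M_m$. Choose one such point for each, and let $\mathcal M$ be the resulting set. It is $2\eta$-separated, hence closed. Every $\mathbf y^*\in\Theta$ has $\beta\le5\eta$.

By Markov's inequality, rounding the rescaled fit to $\mathcal P$ identifies each mean in $\mathcal P$ with probability at least $3/4$. List the distances from $\mathbf v^*$ to the points of $\mathcal M$ as $t_1\le t_2\le\cdots$. At least $j$ points of $\mathcal P$ lie within $t_j+\eta$ of $\mathbf v^*$. Therefore (4) and $\Delta\ge\sigma^2$ give

$$\log j\le\frac{(t_j+\eta)^2}{600\sigma^2}+1\le\frac{t_j^2}{256\sigma^2}+\frac{3\Delta}{\sigma^2}.$$

Define

$$\Xi=\sup_{\mathbf v\in\mathcal M}\Big(\sigma\langle\boldsymbol\xi,\mathbf v-\mathbf v^*\rangle-\tfrac18\|\mathbf v-\mathbf v^*\|^2\Big).$$

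Then

$$\mathbb Ee^{\Xi/(8\sigma^2)}\le\sum_je^{-t_j^2/(128\sigma^2)}\le e^{6\Delta/\sigma^2}\sum_jj^{-2},$$

so $\mathbb E\Xi\le56\Delta$.

By definition, $G\le\Xi+\rho^2/8$. With (6), this gives $\rho^2\le8\beta\rho+8\Xi$, and hence $\rho^2\le64\beta^2+16\Xi$. It follows that $\mathbb EG\le8\beta^2+3\,\mathbb E\Xi=O(\Delta)$. Apply (7). ∎

### 5.5 Proof of Theorem 3

The construction uses a tree of hash functions (Merkle, 1987), written as linear consistency constraints on indicator vectors in the manner of Arora et al. (1997). The analysis alternates merging with rank-preserving compression, a pattern used by Forbes and Shpilka (2013).

#### 5.5.1 Soft rank under hashing

For a finite family $X=(\mathbf x_i)$ of vectors in $\mathbb R^p$, define its *soft rank* by

$$\operatorname{sr}(X)=\min_F\Big(\dim F+\sum_i\operatorname{dist}(\mathbf x_i,F)\Big),$$

where $F$ ranges over subspaces. It is at most the number of nonzero vectors in $X$.

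The next lemma is a rank analogue of the $\ell_1$ norm preservation of expander matrices (Berinde et al., 2008). Its proof uses a regularized form of $\ell_1$ Lewis weights (see Cohen and Peng, 2015).

**Lemma 2.** Suppose that the nonzero vectors of $X$ are randomly partitioned into buckets, and at most one vector in each bucket is designated its owner. Assume that each vector is an owner with probability at least $3/4$. If $X'$ is the family of bucket sums, then

$$\operatorname{sr}(X)\le7\,\mathbb E\operatorname{sr}(X').$$

*Proof.* Discard the zero vectors. Choose $w_i>0$ to minimize

$$\sum_iw_i+\log\det\mathbf H,\qquad \mathbf H=\mathbf I+\sum_i\mathbf x_i\mathbf x_i^T/w_i .$$

The objective tends to infinity if any $w_i$ tends to zero or infinity, so a minimizer exists. Stationarity gives $w_i^2=\mathbf x_i^T\mathbf H^{-1}\mathbf x_i$. Thus $w_i$ is the ridge leverage score of $\mathbf x_i/\sqrt{w_i}$ in the rescaled family.

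The vectors $\mathbf e_i=\mathbf H^{-1/2}\mathbf x_i/w_i$ have unit length, and

$$\mathbf Y:=\mathbf I-\mathbf H^{-1}=\sum_iw_i\mathbf e_i\mathbf e_i^T,\qquad t:=\operatorname{tr}\mathbf Y=\sum_iw_i .$$

Let $F_0$ be spanned by the eigenvectors of $\mathbf H$ with eigenvalue at least $2$. Then $\dim F_0\le2t$ and $\operatorname{dist}(\mathbf x_i,F_0)^2\le2w_i^2$. Hence

$$\operatorname{sr}(X)\le(2+\sqrt2)t.\tag{8}$$

For a bucket $c$, let $\mathbf x'_c$ be its sum. Let $\mathbf e'_c$ be the unit vector of its owner, or zero if it has none. Writing $c(i)$ for the bucket containing $i$, we have

$$\mathbf Y=\sum_c\mathbf H^{-1/2}\mathbf x'_c(\mathbf e'_c)^T+\sum_{i\text{ not an owner}}w_i\mathbf e_i(\mathbf e_i-\mathbf e'_{c(i)})^T.$$

Given a subspace $F$, let $\mathbf Q$ be the orthogonal projection onto $(\mathbf H^{-1/2}F)^\perp$. Multiply by $\mathbf Q$ and take traces. Since $\mathbf Y\preceq\mathbf I$ and $\|\mathbf H^{-1/2}\|\le1$,

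$$t-\dim F\le\operatorname{tr}(\mathbf Q\mathbf Y)\le\sum_c\operatorname{dist}(\mathbf x'_c,F)+2\sum_{i\text{ not an owner}}w_i .$$

Choose $F$ to attain $\operatorname{sr}(X')$ and take expectations. This gives $\mathbb E\operatorname{sr}(X')\ge t/2$. Combine it with (8) and $2(2+\sqrt2)<7$. ∎

#### 5.5.2 Parameters and hash functions

Assume $C\ge64$, and set

$$s=\left\lfloor\frac{(m/2)^{1/r}}{16}\right\rfloor,\qquad R=16s,\qquad q=\lceil256\cdot32^r\kappa\rceil,\qquad b=\left\lfloor\frac{\log d}{2s\log q}\right\rfloor,$$

$$\Sigma=[q]^b,\qquad p=bs^{r+1},\qquad L=pR^r .$$

The hypotheses give $s\ge2$ and $\log q\le3\log(\kappa m)$. Hence $b\ge\log d/(4s\log q)$, and

$$2R^r\le m\le2^{r+1}R^r,\qquad p\ge\frac{m\log d}{8\cdot32^r\log q},\qquad \frac{pq^2}{32}\ge\kappa m\log d.\tag{9}$$

Also $L\le bm^3$, while $q^{b/2}\ge b^2$ and $q^{b/2}\ge m^{C/8}\ge256m^6$. Therefore

$$|\Sigma|\ge(16L)^2,\qquad |\Sigma|^s\le\sqrt d.\tag{10}$$

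The next lemma is the standard random construction of a lossless expander.

**Lemma 3.** There are maps $h_1,\dots,h_R:\Sigma^s\to\Sigma$ with the following property. For every $\Omega\subseteq\Sigma^s$ with $|\Omega|\le L$, one can designate at most one owner in each fiber of each $h_\vartheta|_\Omega$ so that every $\omega\in\Omega$ is an owner for at least $3R/4$ values of $\vartheta$.

*Proof.* Choose all values of the maps independently and uniformly. Fix $\Omega$ of size $j\le L$ and reveal its $Rj$ hash values in order. Each repeats an earlier value of the same map with conditional probability at most $L/|\Sigma|$. By (10), the probability of at least $Rj/4$ repeats is at most

$$2^{Rj}(L/|\Sigma|)^{Rj/4}=(16L/|\Sigma|)^{4sj}\le|\Sigma|^{-2sj}.$$

There are at most $|\Sigma|^{sj}$ such sets, and $\sum_{j\ge1}|\Sigma|^{-sj}<1$. So some choice of maps satisfies $\sum_\vartheta|h_\vartheta(\Omega)|\ge\frac34R|\Omega|$ whenever $|\Omega|\le L$.

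Now take $3R/4$ copies of each $\omega\in\Omega$, each adjacent to all pairs $(\vartheta,h_\vartheta(\omega))$. Hall's theorem matches the copies to distinct pairs, and the matching specifies the owners. ∎

#### 5.5.3 The design

For $0\le t\le r$, a *gate* at level $t$ is a pair of strings $(\theta,\pi)\in[R]^t\times[s]^{r-t}$. There are at most $2R^r\le m$ gates. A *state* is an element $\omega=(\omega_1,\dots,\omega_s)$ of $\Sigma^s=[q]^{sb}$. The design has one column for each pair of a gate and a state, and it has two blocks of rows.

The first block $\mathbf V$ has $p$ rows. Divide them into $s^r$ groups of length $sb$, one for each gate at level $0$. The column of such a gate in state $\omega$ contains $\omega$ in that gate's group and zeros elsewhere. Columns of gates at higher levels are zero in this block.

The second block $\mathbf W$ expresses that the $j$th symbol of the gate $(\theta\vartheta,\pi)$ is the hash, under $h_\vartheta$, of the state of the gate $(\theta,\pi j)$. For each $t<r$, $\theta\in[R]^t$, $\vartheta\in[R]$, $\pi\in[s]^{r-t-1}$, $j\in[s]$ and $c\in\Sigma$, it has the row

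$$\mathbf x\longmapsto\sum_{\omega:\,h_\vartheta(\omega)=c}x_{(\theta,\pi j),\omega}\ -\sum_{\omega:\,\omega_j=c}x_{(\theta\vartheta,\pi),\omega}.\tag{11}$$

Let $n_W$ be the number of these rows. Put $\tau=qp$, which bounds the column norms of $\mathbf V$, and define

$$\mathbf A=\begin{pmatrix}\mathbf V\\B\mathbf W\end{pmatrix},\qquad B=\tau mn_W .$$

There are at most $m\sqrt d\le d$ columns, and we pad with zero columns to reach $d$. We have $p,n_W\le m^2|\Sigma|$, $q\le|\Sigma|\le d^{1/4}$ and $d\ge m^{64}$. Thus $n\le d$, and all entries are at most $d$ in absolute value.

Given $\mathbf a\in[q]^p$, give each gate at level $0$ the state prescribed by its group of coordinates. Compute the states at higher levels by hashing. The indicator vector $\mathbf x$ of these states has one nonzero entry per gate, and it satisfies $\mathbf V\mathbf x=\mathbf a$ and $\mathbf W\mathbf x=0$. Hence

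$$(\mathbf a,0)\in\mathcal M_m\qquad\text{for every }\mathbf a\in[q]^p.\tag{12}$$

#### 5.5.4 Each direction costs many columns

For an $n\times n$ matrix $\mathbf M$, let $\mathbf M^{[p]}$ be its leading $p\times p$ block.

**Lemma 4.** If $\mathbf M=\mathbf P_S\mathbf M$ and $\|\mathbf M\|\le1$, then

$$\|\mathbf M^{[p]}\|_*\le2(7/R)^r|S|.$$

*Proof.* The claim is immediate if $S$ is empty. It is also immediate if $|S|>L$, since $\|\mathbf M^{[p]}\|_*\le p$.

Otherwise, write the first $p$ columns of $\mathbf M$ as $\mathbf A\mathbf X$, where $\mathbf X\in\mathbb R^{d\times p}$ has nonzero rows only in $S$. Then $\mathbf M^{[p]}=\mathbf V\mathbf X$, and each row of $\mathbf W\mathbf X$ has norm at most $1/B$.

For $\theta\in[R]^t$, let $X_\theta$ be the family of rows of $\mathbf X$ that belong to the gates $(\theta,\cdot)$. Put

$$f_t=R^{-t}\sum_{\theta\in[R]^t}\operatorname{sr}(\tau s^tX_\theta).$$

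At the last level, counting nonzero rows gives $f_r\le|S|/R^r$.

At level $0$, let $\mathbf P$ be the orthogonal projection onto any subspace $F\subseteq\mathbb R^p$. Since $\|\mathbf V\mathbf X\|\le1$,

$$\|\mathbf V\mathbf X\|_*\le\|\mathbf V\mathbf X\mathbf P\|_*+\|\mathbf V\mathbf X(\mathbf I-\mathbf P)\|_*\le\dim F+\tau\sum_{\mathbf x\in X_\emptyset}\operatorname{dist}(\mathbf x,F).$$

Therefore $\|\mathbf M^{[p]}\|_*\le f_0$.

It remains to compare consecutive levels. Fix $\theta\in[R]^t$ with $t<r$. For each $\vartheta$, group the nonzero rows of $X_\theta$ by their gate and by the value of $h_\vartheta$ on their state. Let $X'_{\theta,\vartheta}$ be the family of bucket sums. Each gate has at most $L$ nonzero rows, so Lemma 3 supplies owners gate by gate. Lemma 2 gives

$$\operatorname{sr}(\tau s^tX_\theta)\le\frac7R\sum_\vartheta\operatorname{sr}(\tau s^tX'_{\theta,\vartheta}).\tag{13}$$

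By (11), each bucket sum equals a sum of rows of $X_{\theta\vartheta}$ plus one row of $\mathbf W\mathbf X$. Each row of $X_{\theta\vartheta}$ occurs in at most $s$ of these sums, one for each $j$. Let $\epsilon_{\theta\vartheta}$ be the sum of the norms of the rows of $\mathbf W\mathbf X$ with indices $\theta,\vartheta$. The triangle inequality for distance to a subspace gives

$$\operatorname{sr}(\tau s^tX'_{\theta,\vartheta})\le\operatorname{sr}(\tau s^{t+1}X_{\theta\vartheta})+\tau s^t\epsilon_{\theta\vartheta}.\tag{14}$$

Combining (13) and (14) and averaging over $\theta$,

$$f_t\le7f_{t+1}+\frac{7\tau s^t}{R^{t+1}}\sum_{\theta\in[R]^t,\ \vartheta\in[R]}\epsilon_{\theta\vartheta}.$$

Iterate this inequality. We have $7^{t+1}s^t\le R^{t+1}$, and each row of $\mathbf W\mathbf X$ is counted once. Thus

$$f_0\le7^rf_r+\frac{\tau n_W}{B}\le(7/R)^r|S|+\frac1m\le2(7/R)^r|S|.\qquad∎$$

#### 5.5.5 An accurate fit moves in many directions

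Since $\mathcal M_m$ is a cone, we may rescale so that $\sigma=1$. Draw $\mathbf a$ uniformly from $[q]^p$ and take $\mathbf y^*=(\mathbf a,0)$, which lies in $\mathcal M_m$ by (12). From now on, expectations include this draw.

Fix $i\le p$ and condition on all coordinates of $\mathbf y$ except $y_i$. These are independent of $(a_i,\xi_i)$. Write $\hat y_i=\psi(y_i)$ with $\psi$ Lipschitz, and put $g(a)=\mathbb E\psi(a+\xi_i)$. Summation by parts gives

$$\operatorname{Cov}(a_i,g(a_i))=\sum_{a=1}^{q-1}\frac{a(q-a)}{2q}\big(g(a+1)-g(a)\big).$$

With $\varphi$ the standard normal density,

$$g(a+1)-g(a)=\int\psi'(t)\int_a^{a+1}\varphi(t-u)\,du\,dt .$$

The inner integral is at most $\varphi(t-a)+\varphi(t-a-1)$. This follows from monotonicity if $t\notin(a,a+1)$, and from $\varphi(0)\le2\varphi(1)$ otherwise.

The density of $y_i$ is $q^{-1}\sum_{a=1}^q\varphi(t-a)$, and $a(q-a)/(2q)\le q/8$. Removing the conditioning, we obtain

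$$\operatorname{Cov}(a_i,\hat y_i)\le\frac{q^2}{4}\,\mathbb E|\mathbf J_{ii}|.$$

Now $\operatorname{Var}(a_i)=(q^2-1)/12\ge q^2/16$ and $\sum_{i\le p}|\mathbf J_{ii}|\le\|\mathbf J^{[p]}\|_*$. Consequently,

$$\mathbb E\|\hat{\mathbf y}-\mathbf y^*\|^2\ge\sum_{i\le p}\operatorname{Var}(\hat y_i-a_i)\ge\frac{pq^2}{16}-\frac{q^2}{2}\,\mathbb E\|\mathbf J^{[p]}\|_* .$$

By the assumed risk bound and (9), the left side is at most $pq^2/32$. Hence

$$\mathbb E\|\mathbf J^{[p]}\|_*\ge p/16.\tag{15}$$

#### 5.5.6 Conclusion

Let $S=\operatorname{supp}\hat{\mathbf x}$. For part (a), equation (2) allows us to apply Lemma 4 to $\mathbf J/\Lambda$ almost surely. With (15) and (9), this gives

$$\Lambda\,\mathbb E|S|\ge\frac p{32}\left(\frac R7\right)^r\ge\frac{m^2\log d}{512\cdot448^r\log q}.$$

Some signal on the grid has size at least the average $\mathbb E|S|$. Since $\log q\le16r\log\kappa$, part (a) follows for a sufficiently large absolute constant $C$.

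For part (b), equation (2) and the inequality $\|\mathbf M\mathbf M'\|_*\le\|\mathbf M\|_F\|\mathbf M'\|_F$ give

$$\|\mathbf J^{[p]}\|_*\le\big(\operatorname{tr}\mathbf P_S^{[p]}\big)^{1/2}\|\mathbf J\|_F .$$

Apply Lemma 4 to $\mathbf P_S$, and then apply the Cauchy–Schwarz inequality in (15):

$$(p/16)^2\le2(7/R)^r\,\mathbb E|S|\ \mathbb E\|\mathbf J\|_F^2 .$$

Substituting $\mathbb E\|\mathbf J\|_F^2\le\Lambda m\log d$ and (9) proves part (b), again for sufficiently large $C$. ∎

### 5.6 Proof of Corollaries 1 and 2

For Corollary 1, the upper bound is Theorem 1, since $\ell\le\log d$ for $m\ge3$. Theorem 3 with $r=\lceil2/\gamma\rceil$ gives a lower bound of order $m^2\log d/\Lambda$.

The identity design gives the lower bound $m$. Indeed, let $m$ coordinates of the signal tend to infinity. Bounded risk forces the estimator to select all of them with probability tending to one. The larger of the two lower bounds is at least half their sum.

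For Corollary 2, optimality means that $\mathbf A^T(\mathbf y-\hat{\mathbf y})\in\partial\operatorname{pen}(\hat{\mathbf x})$. Monotonicity of the subdifferential gives

$$\|\hat{\mathbf y}-\hat{\mathbf y}'\|^2\le\langle\hat{\mathbf y}-\hat{\mathbf y}',\mathbf y-\mathbf y'\rangle,$$

so the estimator is $1$-stable.

Take $\kappa=m$ and $r=\lfloor\gamma\log m/\log C\rfloor$. For large $m$ we have $r\ge1$, $C^r\le m^\gamma$ and $m^{1/r}\le C^{2/\gamma}$. Theorem 3 therefore applies with $d=m^a$, where $a=\lceil2C^{1+2/\gamma}\rceil$. If $\mathcal R\le\sigma^2m^2\log d$ throughout $\mathcal M_m$, it gives $\sup_{\mathcal M_m}\mathcal N\ge a\,m^{2-\gamma}>m^{2-\gamma}$. ∎
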